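# On-the-Fly Control of Unknown Lipschitz Systems: A Short Proof Without Taylor Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Djeumou, Vinod, Goubault, Putot, and Topcu learn a differential inclusion for an unknown control-affine system from known Lipschitz bounds and exact samples of one trajectory. They enclose its reachable set by a second-order formula and deduce a suboptimality bound for one-step control with a quadratic cost. We give a short, self-contained proof of both results in their setting: states and predicted states lie in a known box, controls are continuously differentiable within each step, and a box satisfying their fixed-point condition is given. The key fact is that the learned inclusion is itself Lipschitz. Used twice, it replaces the interval Taylor method, the a priori enclosure theorem, and Rademacher's theorem. The suboptimality bound is false as printed, because an absolute value is missing on the linear cost coefficient. We give a counterexample and prove the corrected bound, with a minimum in place of its maximum.

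## I. Introduction

Suppose that a vehicle is damaged in motion and its controller must act on a few recent measurements. The algorithms `DaTaReach` and `DaTaControl` of Djeumou et al. [1] address this situation. The first encloses the states that can be reached in one time step. The second optimizes a cost over that enclosure.

The main result of [1] is a chain of four theorems, whose numbering we keep. Theorem 1 encloses the vector field, Theorem 2 encloses the reachable set, Theorem 3 makes that enclosure affine in the control, and Theorem 4 bounds the resulting error in the optimal cost. The analytic core is Theorem 2. Its proof in [1] applies validated Taylor integration to the unknown vector field.

We prove the whole chain from the definitions, working with the *known* bounds on the vector field. These bounds are maxima and minima of cones, so they are Lipschitz. Comparing the current state with the nearest point of an a priori box shows that solutions stay in that box. Comparing it with the initial state gives the second-order formula after one integration. The vector field is never differentiated, and the argument applies to every solution of the inclusion.

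We keep the setting of [1], recalled in Section II. One statement has to change: the constant in Theorem 4 needs $|q|$ where [1] prints $q$. The two versions agree when $q\ge0$, and Example 1 shows that the printed one fails in general.

**Related work.** The journal version [2] adds noisy data and a step-size condition, and refers to [1] for the proof of the reachable-set formula. Djeumou and Topcu [3] treat polynomial dependence on the control, again by a second-order Taylor expansion. Both rely on validated integration [5], [6]. Mesbah and Verginis [4] show that the learned inclusions are nested as data accumulate. Other enclosure methods for differential inclusions appear in [7], [8].

Our ingredients are classical. The cone envelopes go back to McShane [9] and are standard in set-membership identification [10]. Replacing derivatives by enclosures of differences is the idea of interval slopes [11]. Applying Gronwall's argument to a distance function is standard for Lipschitz inclusions [12]. Our contribution is to combine these into a direct proof.

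All proofs are in the Appendix.

## II. Preliminaries and Problem Statement

Subscripts denote components and superscripts index samples. Absolute values and inequalities act entrywise. We shift time so that the current step is $[0,\Delta t]$.

### A. Interval Analysis

Intervals are nonempty and compact, and a box is a vector of intervals. For $\mathcal A=[\underline{\mathcal A},\overline{\mathcal A}]$, put $w(\mathcal A)=\overline{\mathcal A}-\underline{\mathcal A}$ and $|\mathcal A|=\max(|\underline{\mathcal A}|,|\overline{\mathcal A}|)$. For an $n\times m\times n$ interval array $\mathcal J$, put
$$(\mathcal J\mathcal V)_{k,p}=\sum_l\mathcal J_{k,l,p}\mathcal V_l,\qquad(\mathcal J^{\mathrm T}\mathcal Y)_{k,l}=\sum_p\mathcal J_{k,l,p}\mathcal Y_p .$$

Interval operations are monotone under inclusion. They are also subdistributive: $\mathcal A(\mathcal B+\mathcal C)\subseteq\mathcal A\mathcal B+\mathcal A\mathcal C$, with equality when $\mathcal A$ is a real number. For a real vector $u$, expanding and then factoring out each $u_l$ therefore gives
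$$\mathcal M(\mathcal Nu)\subseteq(\mathcal M\mathcal N)u,\qquad(\mathcal Ju)\mathcal Y\subseteq(\mathcal J^{\mathrm T}\mathcal Y)u. \tag{1}$$

Inclusions are integrated endpoint by endpoint. If $\phi$ is absolutely continuous, $g\ge0$ is continuous, and $\dot\phi\in\mathcal A+g\,\mathcal B$ almost everywhere, then
$$\phi(t)\in\phi(0)+t\mathcal A+\Big(\int_0^tg\Big)\mathcal B. \tag{2}$$

### B. Differential Inclusions and Rough Enclosures

Let $\boldsymbol f$ and $\boldsymbol G$ be interval-valued maps on a box $\mathcal X\subset\mathbb R^n$, of sizes $n$ and $n\times m$. A *solution* of
$$\dot x\in\boldsymbol h(x,u):=\boldsymbol f(x)+\boldsymbol G(x)u \tag{3}$$
is an absolutely continuous $x:[0,\Delta t]\to\mathcal X$ that satisfies (3) almost everywhere.

For a box $\mathcal Z\subseteq\mathcal X$, we write $\boldsymbol f(\mathcal Z)$ and $\boldsymbol G(\mathcal Z)$ for any intervals containing all values of these maps on $\mathcal Z$. We put $\boldsymbol h(\mathcal Z,\mathcal V)=\boldsymbol f(\mathcal Z)+\boldsymbol G(\mathcal Z)\mathcal V$.

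Given a box $\mathcal R$ of initial states and a box $\mathcal V$ of control values, a box $\mathcal S\subseteq\mathcal X$ is a *rough enclosure for* $(\mathcal R,\mathcal V)$ if
$$\mathcal R+[0,\Delta t]\,\boldsymbol h(\mathcal S,\mathcal V)\subseteq\mathcal S. \tag{4}$$
As in [1], such a box is taken as given. We will prove that it contains the solutions.

### C. Problem Statement

The unknown system is
$$\dot x=f(x)+G(x)u, \tag{5}$$
with controls in a box $\mathcal U\subset\mathbb R^m$. As in [1], its trajectories are assumed to remain in $\mathcal X$.

**Assumption 1 (Lipschitz bounds and data).** The entries $f_k$ and $G_{k,l}$ are Lipschitz on $\mathcal X$ for the 2-norm, with known constants $L_{f_k}$ and $L_{G_{k,l}}$. We have exact samples $(x^j,\dot x^j,u^j)$, $1\le j\le N$, of (5). We also have prior bounds $f(x^0)\in\mathcal F^0$ and $G(x^0)\in\mathcal G^0$ at some $x^0\in\mathcal X$.

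**Problem 1.** Enclose the states reachable at time $\Delta t$ from $\mathcal R$.

**Problem 2.** Fix the current state, and let $y^\star(u)$ be the state of (5) at time $\Delta t$ under the constant control $u$. For a known cost $c:\mathcal U\times\mathcal X\to\mathbb R$, approximate $c^\star=\inf_{u\in\mathcal U}c(u,y^\star(u))$ and bound the error.

## III. Over-Approximations of the Reachable Set

### A. The Learned Inclusion Is Lipschitz

We recall the construction of [1]. It stores records $(x^j,\mathcal F^j,\mathcal G^j)$, beginning with $j=0$. The stored records define
$$\begin{aligned}
\boldsymbol f_k(x)&=\bigcap_j\big(\mathcal F^j_k+L_{f_k}\|x-x^j\|_2[-1,1]\big),\\
\boldsymbol G_{k,l}(x)&=\bigcap_j\big(\mathcal G^j_{k,l}+L_{G_{k,l}}\|x-x^j\|_2[-1,1]\big).
\end{aligned}\tag{6}$$

To create or update record $j\ge1$, first evaluate (6) at $x^j$. For each row $k$, put $\mathcal T_l=\sum_{p>l}\boldsymbol G_{k,p}(x^j)u^j_p$ and compute, successively for $l=1,\dots,m$ in the second line,
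$$\begin{aligned}
\mathcal F^j_k&=\boldsymbol f_k(x^j)\cap(\dot x^j_k-\mathcal T_0),&\Sigma_0&=\mathcal T_0\cap(\dot x^j_k-\mathcal F^j_k),\\
\mathcal G^j_{k,l}&=\boldsymbol G_{k,l}(x^j)\cap\frac{\Sigma_{l-1}-\mathcal T_l}{u^j_l},&\Sigma_l&=\mathcal T_l\cap(\Sigma_{l-1}-\mathcal G^j_{k,l}u^j_l).
\end{aligned}\tag{7}$$
If $u^j_l=0$, take $\mathcal G^j_{k,l}=\boldsymbol G_{k,l}(x^j)$ instead. Algorithm 1 of [1] sweeps through the samples until the records stop changing. Our results hold after any number of updates.

**Theorem 1 (Differential inclusion).** *Under Assumption 1, $f(x)\in\boldsymbol f(x)$ and $G(x)\in\boldsymbol G(x)$ for all $x\in\mathcal X$. Hence every trajectory of (5) solves (3).*

Following [1], define
$$(\mathcal J_f)_{k,p}=L_{f_k}[-1,1],\qquad(\mathcal J_G)_{k,l,p}=L_{G_{k,l}}[-1,1].$$
In [1] these arrays enclose the Jacobians of the unknown functions. The next lemma shows that they also enclose the slopes of the learned inclusion.

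**Lemma 1 (Slopes of the inclusion).** *Under Assumption 1, for all $x,z\in\mathcal X$ and $u\in\mathbb R^m$,*
$$\boldsymbol h(x,u)\subseteq\boldsymbol h(z,u)+(\mathcal J_f+\mathcal J_Gu)(x-z). \tag{8}$$

### B. Enclosure by a Single Integration

**Theorem 2 (Reachable set over-approximation).** *Let Assumption 1 hold, let $\mathcal S$ be a rough enclosure for $(\mathcal R,\mathcal V)$, and put $\mathcal H=\boldsymbol h(\mathcal S,\mathcal V)$. Let $x$ solve (3), with $x(0)\in\mathcal R$ and $u(t)\in\mathcal V$ on $[0,\Delta t)$.*

*(a) For all $t\in[0,\Delta t]$, we have $x(t)\in x(0)+t\mathcal H\subseteq\mathcal S$.*

*(b) Suppose also that $u$ is $C^1$ on $[0,\Delta t)$, with $u(0)\in\mathcal V^{(0)}$ and $\dot u(t)\in\mathcal V^{(1)}$ for boxes $\mathcal V^{(0)},\mathcal V^{(1)}$. Then*
$$x(\Delta t)\in\mathcal R+\boldsymbol h(\mathcal R,\mathcal V^{(0)})\Delta t+\Big((\mathcal J_f+\mathcal J_G\mathcal V)\mathcal H+\boldsymbol G(\mathcal S)\mathcal V^{(1)}\Big)\frac{\Delta t^2}{2}. \tag{9}$$

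Part (a) contains Corollary 1 of [1]. Part (b) is Theorem 2 of [1], where the breakpoints of piecewise smooth controls lie on the time grid. Each part is one application of Lemma 1 followed by (2).

The optional side information in [1] consists of range bounds, gradient bounds, decoupling, and known terms of the dynamics. It tightens the enclosures of $f$, $G$, and their Jacobians, so one statement covers all of it.

**Corollary 1 (Side information).** *Let $f$ and $G$ be $C^1$ on $\mathcal X$. Let $\boldsymbol f,\boldsymbol G$ be any interval maps enclosing them, and let $\mathcal J_f,\mathcal J_G$ be any enclosures of their partial derivatives on $\mathcal S$. Then Theorem 2 holds, with these objects, for the trajectories of (5).*

## IV. Control Synthesis

Let $\mathcal S$ be a rough enclosure for $(\mathcal R,\mathcal U)$. Abbreviate $\mathcal F=\boldsymbol f(\mathcal S)$ and $\mathcal G=\boldsymbol G(\mathcal S)$, and define, as in [1],
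$$\begin{aligned}
\mathcal B&=\mathcal R+\boldsymbol f(\mathcal R)\Delta t+\mathcal J_f\mathcal F\,\tfrac{\Delta t^2}{2},\\
\mathcal A^+&=\boldsymbol G(\mathcal R)\Delta t+\big((\mathcal J_f+\mathcal J_G\mathcal U)\mathcal G+\mathcal J_G^{\mathrm T}\mathcal F\big)\tfrac{\Delta t^2}{2},\\
\mathcal A^-&=\boldsymbol G(\mathcal R)\Delta t+\big(\mathcal J_f\mathcal G+\mathcal J_G^{\mathrm T}(\mathcal F+\mathcal G\mathcal U)\big)\tfrac{\Delta t^2}{2}.
\end{aligned}$$

**Theorem 3 (Control-affine enclosure).** *Under Assumption 1, every solution of (3) with $x(0)\in\mathcal R$ and constant control $u\in\mathcal U$ satisfies*
$$x(\Delta t)\in(\mathcal B+\mathcal A^+u)\cap(\mathcal B+\mathcal A^-u).$$

Now let $\mathcal R$ consist of the current state, and put
$$\mathcal Y(u)=\mathcal X\cap(\mathcal B+\mathcal A^+u)\cap(\mathcal B+\mathcal A^-u).$$
The *optimistic* and *idealistic* relaxations of [1] have the values
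$$c^{\mathrm{opt}}=\inf_{u\in\mathcal U}\ \min_{y\in\mathcal Y(u)}c(u,y),\qquad c^{\mathrm{ide}}=\inf_{u\in\mathcal U}c(u,b+Au).$$
In the second, $b+Au$ is a chosen prediction that lies in $\mathcal Y(u)$ for every $u\in\mathcal U$. Membership in $\mathcal X$ is required by the domain of $c$, and the proof in [1] uses it too.

**Assumption 2 (Quadratic cost).** For a symmetric matrix $Q$,
$$c(u,y)=y^{\mathrm T}Qy+2y^{\mathrm T}Su+u^{\mathrm T}Ru+q^{\mathrm T}y+r^{\mathrm T}u.$$

**Theorem 4 (Suboptimality bound).** *Let Assumptions 1 and 2 hold, and define*
$$\begin{aligned}
K(\mathcal A)&=\min_{\mathcal Z\in\{\mathcal B+\mathcal A\mathcal U,\ \mathcal X\}}\big\|\,2|S\mathcal U|+|q|+2|Q\mathcal Z|\,\big\|_2,\\
\varepsilon&=\min_{\mathcal A\in\{\mathcal A^+,\mathcal A^-\}}\big\|\,w(\mathcal B)+w(\mathcal A)|\mathcal U|\,\big\|_2\,K(\mathcal A).
\end{aligned}$$
*Then $c^\star$ and $c^{\mathrm{ide}}$ both lie in $[c^{\mathrm{opt}},c^{\mathrm{opt}}+\varepsilon]$. In particular,*
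$$|c^\star-c^{\mathrm{opt}}|\le\varepsilon\qquad\text{and}\qquad|c^\star-c^{\mathrm{ide}}|\le\varepsilon.$$

The statement in [1] has the maximum over $\mathcal A^\pm$, which is weaker. It also has $q$ in place of $|q|$, which cannot be kept.

**Example 1 (The absolute value is necessary).** Take $n=m=1$, $f=G=0$, $L_f=L_G=0$, and $\Delta t=1$. Let $\mathcal X=\mathcal U=\mathcal F^0=\mathcal G^0=[-1,1]$, with the single sample $(0,0,0)$ and current state $0$. Then $\boldsymbol f=\{0\}$ and $\boldsymbol G=[-1,1]$. The box $\mathcal S=[-1,1]$ satisfies (4), and we get $\mathcal B=\{0\}$ and $\mathcal A^\pm=[-1,1]$.

For $c(u,y)=y^2-2y$, the printed constant is $K=|-2+2|=0$. However, $c^\star=0$ and $c^{\mathrm{opt}}=-1$. The prediction $b+Au=u$ also gives $c^{\mathrm{ide}}=-1$.

**Remark 1.** Theorems 3 and 4 also hold for (5) in the setting of Corollary 1, since their proofs do not use the form of $\mathcal J_f$ and $\mathcal J_G$.

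The bound on $|c^\star-c^{\mathrm{ide}}|$ extends to looser predictions by enlarging $\mathcal Y(u)$ in its proof. If the prediction lies in $\mathcal X$ and in just one of the families $\mathcal B+\mathcal A^\pm u$, the bound holds with that sign, and hence with the maximum. If the prediction leaves $\mathcal X$ and $c$ is extended by its formula, the bound holds with the choice $\mathcal Z=\mathcal X$ omitted from $K$.

## V. Comparison with Existing Proofs

| Step | In [1] | Here |
|---|---|---|
| Solutions stay in $\mathcal S$ | Quoted a priori enclosure theorem | Lemma 1 at the nearest point of $\mathcal S$ |
| Formula (9) | Quoted interval Taylor theorem, chain rule, Rademacher's theorem | Lemma 1 at the initial point |
| Suboptimality | One argument per relaxation, with a case distinction | One two-sided inequality |

The direct argument also covers more solutions. Theorem 2 of [1] is stated for the inclusion, but its proof expands trajectories of the smooth system (5). Solutions of (3) need not admit such an expansion: in Example 1 with $u\equiv1$, every 1-Lipschitz curve starting at $0$ is a solution. As [7, Sec. 1.2] warns, enclosures for differential equations do not automatically transfer to inclusions. Lemma 1 makes a transfer unnecessary.

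Three steps are condensed from [1]: the induction for Theorem 1, the replacement of one factor $u$ by $\mathcal U$ in Theorem 3, and the factorization of the cost difference in Theorem 4. For the optimistic problem, the minimum over $\mathcal A^\pm$ is already implicit in the proof given there.

## VI. Conclusion

The inclusion learned in [1] has the same Lipschitz bounds as the dynamics it encloses. Given a rough enclosure, this fact yields the second-order reachable-set formula for all solutions of the inclusion. For quadratic costs, the corrected suboptimality bound then follows from the variation of the cost over a box.

## Appendix

### Proof of Theorem 1

Call record $j$ valid if $f(x^j)\in\mathcal F^j$ and $G(x^j)\in\mathcal G^j$. When all stored records are valid, the Lipschitz bounds put the true value in every interval intersected in (6). Record $0$ is valid, so it suffices to show that (7) produces valid records.

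The numbers $\sigma_l=\sum_{p>l}G_{k,p}(x^j)u^j_p$ lie in $\mathcal T_l$ and satisfy
$$f_k(x^j)+\sigma_0=\dot x^j_k,\qquad G_{k,l}(x^j)u^j_l+\sigma_l=\sigma_{l-1}.$$
Each formula in (7) solves one of these identities for one term, evaluates the result on enclosures already obtained, and intersects it with another enclosure of that term. Thus, in order, $f_k(x^j)\in\mathcal F^j_k$, $\sigma_0\in\Sigma_0$, $G_{k,l}(x^j)\in\mathcal G^j_{k,l}$, and $\sigma_l\in\Sigma_l$. ∎

### Proof of Lemma 1

By Theorem 1, the intersections (6) are nonempty. The endpoints of $\boldsymbol f_k(x)$ are
$$\max_j\big(\underline{\mathcal F}^j_k-L_{f_k}\|x-x^j\|_2\big)\quad\text{and}\quad\min_j\big(\overline{\mathcal F}^j_k+L_{f_k}\|x-x^j\|_2\big).$$
Both are $L_{f_k}$-Lipschitz in $x$. Since $\|\cdot\|_2\le\|\cdot\|_1$, it follows that
$$\boldsymbol f_k(x)\subseteq\boldsymbol f_k(z)+L_{f_k}\|x-z\|_1[-1,1],$$
and likewise for $\boldsymbol G_{k,l}$. Multiplying the latter inclusions by $u_l$ and adding gives
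$$\boldsymbol h_k(x,u)\subseteq\boldsymbol h_k(z,u)+\Big(L_{f_k}+\sum_lL_{G_{k,l}}|u_l|\Big)\|x-z\|_1[-1,1].$$
The last term is exactly the $k$th component of $(\mathcal J_f+\mathcal J_Gu)(x-z)$. ∎

### Proof of Theorem 2

(a) Let $d(t)$ be the distance from $x(t)$ to $\mathcal S$ in the maximum norm, and put $D(t)=\int_0^td$. Let $\lambda$ be the largest row sum of $|\mathcal J_f+\mathcal J_G\mathcal V|$. Taking for $z$ in (8) a point of $\mathcal S$ nearest to $x(t)$ gives, almost everywhere,
$$\dot x(t)\in\mathcal H+\lambda d(t)[-1,1]^n. \tag{10}$$
By (2),
$$x(t)\in x(0)+t\mathcal H+\lambda D(t)[-1,1]^n. \tag{11}$$
Since $x(0)+t\mathcal H\subseteq\mathcal S$ by (4), we get $\dot D=d\le\lambda D$. So $e^{-\lambda t}D(t)$ is nonincreasing, nonnegative, and initially zero. Hence $D\equiv0$, and (11) proves (a).

(b) We have $u(t)-u(0)\in t\mathcal V^{(1)}$ by (2). Use subdistributivity, then (8) with $z=x(0)$, then (a). For almost every $t$,
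$$\begin{aligned}
\dot x(t)&\in\boldsymbol h(x(t),u(0))+\boldsymbol G(x(t))\big(u(t)-u(0)\big)\\
&\subseteq\boldsymbol h(x(0),u(0))+\big(\mathcal J_f+\mathcal J_Gu(0)\big)\big(x(t)-x(0)\big)+t\,\boldsymbol G(x(t))\mathcal V^{(1)}\\
&\subseteq\boldsymbol h(\mathcal R,\mathcal V^{(0)})+t\Big((\mathcal J_f+\mathcal J_G\mathcal V)\mathcal H+\boldsymbol G(\mathcal S)\mathcal V^{(1)}\Big).
\end{aligned}$$
Integrating by (2) gives (9). ∎

### Proof of Corollary 1

Repeat the preceding proof with the true values $f(x)+G(x)u$ and $G(x)$ in place of the interval maps at points. Since $f$ and $G$ are Lipschitz on $\mathcal X$, (10) holds for some constant $\lambda$. Part (b) uses (8) only for $x,z\in\mathcal S$, where it is the mean value theorem applied to each component. ∎

### Proof of Theorem 3

Since $u\in\mathcal U$, the box $\mathcal S$ is also a rough enclosure for $(\mathcal R,\{u\})$. Theorem 2 with $\mathcal V^{(0)}=\mathcal V=\{u\}$ and $\mathcal V^{(1)}=\{0\}$ gives
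$$x(\Delta t)\in\mathcal R+\big(\boldsymbol f(\mathcal R)+\boldsymbol G(\mathcal R)u\big)\Delta t+\mathcal P\,\tfrac{\Delta t^2}{2},\qquad\mathcal P=(\mathcal J_f+\mathcal J_Gu)(\mathcal F+\mathcal Gu).$$
Expanding in two ways and replacing one factor $u$ by $\mathcal U$, we obtain
$$\begin{aligned}
\mathcal P&\subseteq\mathcal J_f\mathcal F+(\mathcal J_f+\mathcal J_G\mathcal U)(\mathcal Gu)+(\mathcal J_Gu)\mathcal F,\\
\mathcal P&\subseteq\mathcal J_f\mathcal F+\mathcal J_f(\mathcal Gu)+(\mathcal J_Gu)(\mathcal F+\mathcal G\mathcal U).
\end{aligned}$$
Move $u$ to the right using (1). The first line yields $\mathcal B+\mathcal A^+u$, and the second yields $\mathcal B+\mathcal A^-u$. ∎

### Proof of Theorem 4

Fix $u\in\mathcal U$. By Theorems 1 and 3, $\mathcal Y(u)$ contains $y^\star(u)$. For $y,z\in\mathcal Y(u)$ with midpoint $\bar y$,
$$c(u,y)-c(u,z)=(y-z)^{\mathrm T}(2Q\bar y+2Su+q).$$
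For either $\mathcal A\in\{\mathcal A^+,\mathcal A^-\}$, we have $|y-z|\le w(\mathcal B)+w(\mathcal A)|\mathcal U|$. The midpoint lies in both $\mathcal B+\mathcal A\mathcal U$ and $\mathcal X$, so the second factor has norm at most $K(\mathcal A)$. By Cauchy–Schwarz, $c(u,\cdot)$ varies by at most $\varepsilon$ on $\mathcal Y(u)$. That is,
$$\min_{z\in\mathcal Y(u)}c(u,z)\ \le\ c(u,y)\ \le\ \min_{z\in\mathcal Y(u)}c(u,z)+\varepsilon\qquad\text{for all }y\in\mathcal Y(u).$$
Substitute $y=y^\star(u)$ or $y=b+Au$, and take the infimum over $u\in\mathcal U$. ∎
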